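# The Computational Value of the Majority Class in Outlier-Robust Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Logistic regression is often trained on data that contain outliers, irrelevant features, and far more controls than cases. Surplus controls add little statistical information and are commonly discarded. We show that they can be decisive for computation. We consider sub-Gaussian, well-conditioned features and a $\tau$-sparse coefficient vector of bounded norm, with a small fraction $\varepsilon$ of each class replaced by an adversary. The minimax rate of this problem does not depend on the surplus controls. For every fixed even $t$, we give a polynomial-time sample and feature selection algorithm with error $O(\varepsilon^{1-1/t})$. Up to logarithms and the dependence on $\varepsilon$, it needs $\tau^t$ controls but only $\tau^2$ cases. For fixed small $\varepsilon$ and polynomially many features (at least $\tau^2$), we prove matching lower bounds for statistical query algorithms and low-degree tests. In these two models, randomly undersampling to equal class sizes forces the exponent of the number of cases to be at least $t$, compared with $2$ for our algorithm.

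**Index Terms**—Imbalanced classification, sample selection, feature selection, logistic regression, robust statistics, statistical-computational gaps.

## 1 INTRODUCTION

Studies that compare patients with healthy controls typically face three difficulties. Some records are corrupted, few of the measurements relate to the disease, and patients are much harder to recruit than controls. Adeli et al. [1] argued that these difficulties interact and should not be removed one by one before training. Their classifier alternates between selecting features and selecting equally many samples from each class. They analyzed its convergence to a local minimum and supported its accuracy by experiments.

Two questions remain. How accurately can an efficient method recover the classifier when all three difficulties are present? And does it matter whether the balanced subset is chosen during training or drawn at random beforehand? Classical theory suggests that it matters little, since even unlimited controls reduce the variance only by a constant factor [2], [3].

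We answer both questions for sub-Gaussian features. With unlimited computation, the classical conclusion persists. With limited computation, the two classes play different roles. The number of cases has to pass a single threshold, the square of the number of relevant features. Beyond that threshold, the error is determined by the number of controls. Our upper bound is a polynomial-time algorithm, and our lower bounds hold for statistical query (SQ) algorithms and low-degree polynomial tests.

### 1.1 Related Works

We review work on imbalance, on robust selection, and on the computational use of additional data.

**Imbalanced Classification.** Ury [2] quantified the diminishing return of extra controls, and Wang [3] showed that the number of cases governs the rate of logistic regression for rare events. Chatterji et al. [4] proved that undersampling is minimax optimal for certain nonparametric problems. Fithian and Hastie [5] improved on random undersampling by using a pilot estimate. None of these analyses concerns adversarial outliers.

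**Robust Selection of Samples and Features.** Balakrishnan et al. [6] gave efficient robust estimators for sparse logistic models from about $\tau^2$ samples, assuming Gaussian features with known covariance. For more general features, robust gradient methods give error of order $\sqrt\varepsilon$ without sparsity [7], or about $\varepsilon\sqrt\tau$ with sparsity [8].

Closest to our work is robust sparse mean estimation by Diakonikolas et al. [9], which builds on the sum-of-squares methods of [10], [11]. They obtain error $O(\varepsilon^{1-1/t})$ from $(\tau\log p)^{O(t)}$ samples in dimension $p$, and prove an SQ lower bound of $\tau^{\Omega(t)}$. The moment certificates they need exist for every sub-Gaussian distribution [12]. Applying this approach to each class separately requires the high power of $\tau$ from both classes. We remove that requirement from the scarce class.

**Computational Limits and Additional Data.** The $\tau^2$ barrier for robust sparse estimation is due to [13] (see also [14]). Our lower bounds use the hidden-direction method of [13] and polynomial moment corrections as in [9], [13]. The new constraint is that two distributions must be hidden at once while their clean parts obey an exact logistic model. Additional data are known to help computation in other settings, for example unlabeled data in outlier-free sparse Gaussian classification [15]. Filtering outliers against a *clean* reference sample appears in [16]. Our reference sample is itself corrupted and comes from a different distribution.

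### 1.2 Summary and Contributions

Our algorithm rests on the following observation. High moments are needed only to learn the second moments of the clean data accurately. Once these are known, outliers can be removed by a quadratic test, which needs few samples. Under a logistic model, the two classes have the same distribution after each sample is weighted by the probability of the opposite label. Second moments learned from the controls can therefore be used to test the cases. The weights depend on the unknown classifier, so we alternate between sample selection and feature selection, and we prove that this alternation converges from the zero vector.

The paper makes two contributions.

1. We give a polynomial-time algorithm whose error is $O(\varepsilon^{1-1/t})$ and whose exponent in the number of cases does not depend on $t$ (Theorem 2.2).
2. We prove that this error and both sample exponents cannot be improved in the SQ and low-degree models, although surplus controls do not affect the minimax rate (Theorems 3.2 and 3.3).

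TABLE 1: Error with $\tau^{a_+}$ cases and $\tau^{a_-}$ controls, $1<a_+\le a_-$, under the assumptions of Section 2.1. Here $\varepsilon$ is small and fixed, $\tau\to\infty$, and $\tau^2\le p\le\tau^{O(1)}$.

| Regime | Minimax error | Polynomial-time error, matched by SQ and low-degree bounds |
|---|---|---|
| $a_+<2$, any $a_-$ | $\Theta(\varepsilon)$ | $\Theta(1)$ |
| $a_+>2$, $\ 2<a_-<4$ | $\Theta(\varepsilon)$ | $\Theta(\varepsilon^{1/2})$ |
| $a_+>2$, $\ 4<a_-<6$ | $\Theta(\varepsilon)$ | $\Theta(\varepsilon^{3/4})$ |
| $a_+>2$, $\ t<a_-<t+2$, $\ t$ even | $\Theta(\varepsilon)$ | $\Theta_t(\varepsilon^{1-1/t})$ |

## 2 LOGISTIC REGRESSION WITH REFERENCE-GUIDED SAMPLE AND FEATURE SELECTION

Section 2.1 states the model, Section 2.2 describes the algorithm, and Section 2.3 proves its guarantee.¹

> ¹ *Notations:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. $\mathrm{HT}_m$ keeps the $m$ entries of largest magnitude, or all entries if there are at most $m$. We write $\sigma(u)=1/(1+e^{-u})$, and $\varphi$ is the standard normal density. Positive constants $c,C$ depend only on the model constant $K$ and may change between lines. Constants $c_t,C_t$ may also depend on $t$.

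### 2.1 Modelling Imbalanced Classification with Outliers

For $x\in\mathbb R^p$, put $z=(1,x)$. Controls ($y=-1$) have law $P_-$ and cases ($y=+1$) have law $P_+$. Both laws are unknown, and their expectations are written $\mathbb E_\pm$. Fix $K\ge10$ and $1\le\tau\le p$. We assume:

- **(a) Sparse logistic model.** $dP_+/dP_-=\exp\langle\theta^*,z\rangle$, where $\theta^*=(\beta_0,\beta)$, $\|\beta\|_0\le\tau$ and $\|\theta^*\|\le K$.
- **(b) Sub-Gaussian features.** $(\mathbb E_\pm|\langle v,z\rangle|^j)^{1/j}\le K\sqrt j\,\|v\|$ for all $v$ and all $j\ge1$.
- **(c) Conditioning.** $\mathbb E_-zz^\top\succeq I/K$.

By Bayes' rule, (a) says that the log-odds are linear with slope $\beta$ under every class prior.

We draw $n_+$ cases and $n_-\ge n_+$ controls independently. They are indexed by $I(+1)$ and $I(-1)$, and we abbreviate $n=n_+$. An adversary sees all clean samples $z_i^\circ$ and replaces the features of at most a fraction $\varepsilon$ of each class arbitrarily. It does not see the learner's random choices. The observed vectors are $z_i$, and $O$ is the unknown set of replaced indices.

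Two consequences of the model are used throughout. First, $P_\pm$ has density $\sigma(\pm\langle\theta^*,z\rangle)$ with respect to $P_++P_-$. Hence, for every $\theta$ and every integrable $f$,

$$\mathbb E_+[\sigma(-\langle\theta,z\rangle)f]-\mathbb E_-[\sigma(\langle\theta,z\rangle)f]=\int\big(\sigma(\langle\theta^*,z\rangle)-\sigma(\langle\theta,z\rangle)\big)f\,d(P_++P_-).\tag{1}$$

At $\theta=\theta^*$, this is the balancing property of overlap weights [17].

Second, (b), (c) and the Paley–Zygmund inequality give $P_-(\langle v,z\rangle^2\ge1/(2K))\ge1/(64K^6)$ for unit $v$. With Chebyshev's inequality, it follows for $\|\theta\|\le2K$ that

$$P_-\big(|\langle v,z\rangle|\ge c,\ |\langle\theta,z\rangle|\le C,\ |\langle\theta^*,z\rangle|\le C\big)\ge c.\tag{2}$$

In particular, there is $\kappa=\kappa(K)\in(0,1)$ such that

$$\mathbb E_-[\sigma'(\langle\theta,z\rangle)\langle v,z\rangle^2]\ge\kappa\qquad(\|v\|=1,\ \|\theta\|\le2K).\tag{3}$$

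We set

$$\rho=\frac{\kappa}{16K^2},\qquad m=(1+\lceil\rho^{-2}\rceil)(\tau+1),\qquad \mathcal U=\{v:\|v\|\le1,\ \|v\|_0\le3m\},\qquad\Theta=2K\,\mathcal U.$$

As in [1], a binary vector $\alpha$ encodes the selected samples, and the loss is

$$l(\alpha,\theta)=\frac1n\sum_i\alpha_i\log\big(1+e^{-y_i\langle\theta,z_i\rangle}\big).$$

### 2.2 Determining the Solution via Alternating Selection

The method of [1] ranks samples by their loss. We instead select them by comparing their moments in sparse directions with a reference.

#### 2.2.1 Relaxed Sparse Moments

For even $t$, let $\mathcal Q_t$ be the set of forms $q(z)=\langle T,z^{\otimes t}\rangle$, where the symmetric tensor $T$ satisfies two conditions:

- Viewed as a square matrix indexed by $(t/2)$-tuples, $T$ is positive semidefinite with trace at most $1$.
- The absolute values of the entries of $T$ sum to at most $(3m)^{t/2}$.

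For $t=2$, this is the sparse PCA relaxation of [18]. We need three properties:

- **(Q1)** Every $q\in\mathcal Q_t$ is nonnegative, and $\langle v,\cdot\rangle^2\in\mathcal Q_2$ for $v\in\mathcal U$.
- **(Q2)** If $q\in\mathcal Q_2$, then $(\mathbb E_\pm q^j)^{1/j}\le2K^2j$ for all $j\ge1$.
- **(Q3)** If $q\in\mathcal Q_2$, then $q^{t/2}\in\mathcal Q_t$.

Property (Q1) is immediate. Property (Q2) follows from (b) by diagonalizing the matrix $V$ of $q$.

For (Q3), the tensor of $q^{t/2}$ is the symmetrization of $V^{\otimes t/2}$, which gives the bound on the entries. This tensor also equals $\mathbb E\,G^{\otimes t}/(t-1)!!$ for $G\sim N(0,V)$, so it is positive semidefinite. Its trace is $\mathbb E\|G\|^t/(t-1)!!$, which is at most $(\operatorname{tr}V)^{t/2}$ by Minkowski's inequality.

#### 2.2.2 Sample Selection against a Reference

The routine $\mathrm{Select}(A,g,t,R,b)$ takes an index set $A$ of size $N$, a function $g$ with values in $[0,1]$, a degree $t$, a linear functional $R$ on forms of degree $t$, and an integer $b\le N/2$. It solves

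$$\min_{w\in[0,1]^A,\ \sum_iw_i\ge N-b}\ \ \max_{q\in\mathcal Q_t}\Big\{\frac1N\sum_{i\in A}w_i\,g(z_i)q(z_i)-R(q)\Big\}\tag{4}$$

and returns the indicator vector of the $N-2b$ largest weights.

---

**Algorithm 1** Reference-Guided Sample and Feature Selection

**Input:** The corrupted samples, $K$, $\tau$, $\varepsilon$, and an even $t$.

**Initialization:** $b=\lfloor100\varepsilon n\rfloor$ and $\theta^{(0)}=0$.

1. Compute $\alpha^0=\mathrm{Select}(I(-1),1,t,0,\lfloor\varepsilon n_-\rfloor)$. For quadratic forms $q$, set $R^0(q)=\frac1{n_-}\sum_{i\in I(-1)}\alpha^0_iq(z_i)$.
2. Draw a uniformly random $J\subseteq I(-1)$ of size $n$. Set $\alpha_J=\mathrm{Select}(J,1,2,R^0,b)$, and set $\alpha_i=0$ for all other controls.
3. For $r=0,\dots,\lceil\rho^{-1}\log(Kn)\rceil$, with $\theta=\theta^{(r)}$:
   - 3.1: $R_\theta(q)\leftarrow\frac1n\sum_{i\in J}\alpha_i\,\sigma(\langle\theta,z_i\rangle)\,q(z_i)$.
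   - 3.2 (samples): $\alpha_{I(+1)}\leftarrow\mathrm{Select}\big(I(+1),\sigma(-\langle\theta,\cdot\rangle),2,R_\theta,b\big)$.
   - 3.3 (features): $\theta^{(r+1)}\leftarrow\mathrm{HT}_m\big(\theta-\nabla_\theta l(\alpha,\theta)/(2K^2)\big)$.

**Output:** $\widehat\theta$, the last iterate with $\mathrm{HT}_\tau$ applied to its slope.

---

Every gradient step uses exactly $k_+=k_-=n-2b$ samples per class, and the output uses at most $\tau$ features. These are the cardinality constraints of [1]. Controls outside $J$ never enter the loss. They serve only to decide which samples do.

### 2.3 Convergence Properties

We first show that Select limits the influence of the outliers it retains (Lemma 2.1). Applying the lemma to each of the three selection steps then yields the main guarantee (Theorem 2.2). The required concentration bounds are Propositions A.1 and A.2 in the Appendix.

**Lemma 2.1.** *Suppose that $|O\cap A|\le b$, and that for all $q\in\mathcal Q_t$ and all $S\subseteq A$ with $|S|\le3b$,*

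$$\Big|\frac1N\sum_{i\in A}g(z_i^\circ)q(z_i^\circ)-R(q)\Big|\le\Delta,\qquad\frac1N\sum_{i\in S}q(z_i^\circ)\le\Delta.$$

*Then the output $\alpha$ of $\mathrm{Select}(A,g,t,R,b)$ satisfies*

$$\frac1N\sum_{i\in O\cap A}\alpha_i\,g(z_i)q(z_i)\le6\Delta\qquad\text{for all }q\in\mathcal Q_t.$$

*Proof.* The indicator $w^\circ$ of $A\setminus O$ is feasible for (4). Since $gq\ge0$, its objective value is at most $\Delta$. An optimal $w$ therefore satisfies

$$\begin{aligned}\frac1N\sum_{O\cap A}w_i\,g(z_i)q(z_i)&\le\Delta+R(q)-\frac1N\sum_{A}w_iw_i^\circ\,g(z_i^\circ)q(z_i^\circ)\\&\le2\Delta+\frac1N\sum_A(1-w_iw_i^\circ)\,g(z_i^\circ)q(z_i^\circ).\end{aligned}$$

The coefficients $1-w_iw_i^\circ$ lie in $[0,1]$ and sum to at most $2b$. The last sum is thus at most the sum of the $2b$ largest values of $q(z_i^\circ)$, so the right side is at most $3\Delta$. Finally, at most $2b$ weights are below $1/2$, which gives $\alpha_i\le2w_i$ for all $i$. ∎

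Let $\Gamma\subseteq A$ consist of the indices that are corrupted or not selected, so that $|\Gamma|\le3b$. For every function $f$,

$$\sum_{A}\alpha_if(z_i)-\sum_Af(z_i^\circ)=\sum_{O\cap A}\alpha_if(z_i)-\sum_\Gamma f(z_i^\circ).\tag{5}$$

The guarantee involves two sampling errors,

$$\omega_1=\sqrt{\frac{\tau\log(ep/\tau)}{n_+}},\qquad\omega_2=\sqrt{\frac{\min\{\tau^2\log(ep),\,p\}}{n_+}}.$$

They satisfy $n^{-1/2}\le\omega_1\le\omega_2$.

**Theorem 2.2.** *Assume (a)–(c). Let $\varepsilon\le c$, and let $t$ be even with $2\le t\le\log(1/\varepsilon)$. Suppose that*

$$n_+\ge C\min\{\tau^2\log(ep),\,p\},\qquad n_-\ge\max\big\{n_+,\ \tau^t\,(t\log(ep))^{t+1}\big\}.$$

*Then Algorithm 1 runs in time polynomial in $p^t$ and the input size, and with probability at least $0.9$,*

$$\|\widehat\theta-\theta^*\|\le C\big(t\,\varepsilon^{1-1/t}+\omega_1+\sqrt{\varepsilon\,\omega_2}\big).\tag{6}$$

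*Proof.* The running time is treated in the Appendix. Put

$$\zeta=\varepsilon+\omega_1,\qquad\nu=C\big(\zeta\log(1/\zeta)+\omega_2\big),\qquad\gamma=t\,\varepsilon^{1-2/t}+\nu,$$

where $C$ is the constant of Proposition A.1. By the hypotheses, $\nu$ can be taken smaller than any prescribed constant depending on $K$. The loss of the clean balanced sample is

$$L(\theta)=\frac1n\sum_{i\in J\cup I(+1)}\log\big(1+e^{-y_i\langle\theta,z_i^\circ\rangle}\big).$$

We work on the intersection of four events.

**(E1)** Let $A$ be any of $I(-1)$, $J$, $I(+1)$, and let $\mathbb E$ be the expectation for its class. For all $q\in\mathcal Q_2$, $\theta\in\Theta$, $h\in\{1,\sigma(\cdot),\sigma(-\,\cdot),\sigma'\}$ and $S\subseteq A$ with $|S|\le300\varepsilon|A|$,

$$\Big|\frac1{|A|}\sum_Ah(\langle\theta,z_i^\circ\rangle)q(z_i^\circ)-\mathbb E[h(\langle\theta,z\rangle)q]\Big|\le\nu,\qquad\frac1{|A|}\sum_Sq(z_i^\circ)\le\nu.$$

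**(E2)** $\frac1{n_-}\sum_{I(-1)}q(z_i^\circ)\le(Ct)^{t/2}$ for all $q\in\mathcal Q_t$.

**(E3)** $|\langle v,\nabla L(\theta^*)\rangle|\le C\omega_1$ for all $v\in\mathcal U$.

**(E4)** $|O\cap J|\le b$.

Since $J$ is independent of the data, its clean samples are i.i.d. Propositions A.1 and A.2 thus give (E1) and (E2) with total failure probability at most $0.04$. The vector $n\nabla L(\theta^*)$ is a sum of $2n$ independent sub-Gaussian vectors, and it has mean zero by (1). Fact (F1) of the Appendix and Markov's inequality give (E3) with probability $0.99$. Markov's inequality also gives (E4) with probability $0.99$.

The rest of the proof is deterministic. The events are uniform in $\theta$, so they apply to iterates that depend on the data.

*Step 1: The reference is accurate.* By (E2), Lemma 2.1 applies to the first call of Select with $\Delta=(Ct)^{t/2}$. For $q\in\mathcal Q_2$, Hölder's inequality and (Q3) give

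$$\frac1{n_-}\sum_{O\cap I(-1)}\alpha_i^0q(z_i)\le\varepsilon^{1-2/t}\Big(\frac1{n_-}\sum_{O\cap I(-1)}\alpha_i^0q(z_i)^{t/2}\Big)^{2/t}\le Ct\,\varepsilon^{1-2/t}.$$

By (5) and (E1), it follows that $|R^0(q)-\mathbb E_-q|\le C\gamma$.

*Step 2: The balanced controls inherit this accuracy.* By Step 1, (E1) and (E4), the lemma applies to $J$ with $\Delta=C\gamma$. Hence

$$\frac1n\sum_{O\cap J}\alpha_iq(z_i)\le C\gamma\qquad(q\in\mathcal Q_2).\tag{7}$$

Using $0\le\sigma\le1$, (5) and (E1), we obtain

$$\big|R_\theta(q)-\mathbb E_-[\sigma(\langle\theta,z\rangle)q]\big|\le C\gamma\qquad(q\in\mathcal Q_2,\ \theta\in\Theta).\tag{8}$$

*Step 3: The accuracy transfers to the cases.* Let $\theta=\theta^{(r)}$ and $e_r=\|\theta-\theta^*\|$. Assume $e_r\le K$, which holds for $r=0$. Then the segment from $\theta$ to $\theta^*$ lies in $\Theta$.

The function $\sigma$ is Lipschitz. By (b), (Q2) and the Cauchy–Schwarz inequality, the right side of (1) with $f=q$ is therefore at most $Ce_r$ in absolute value. Together with (8) and (E1), this verifies the hypotheses of Lemma 2.1 for line 3.2 with $\Delta=C(\gamma+e_r)$. Thus

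$$\frac1n\sum_{O\cap I(+1)}\alpha_i\,\sigma(-\langle\theta,z_i\rangle)\,q(z_i)\le C(\gamma+e_r)\qquad(q\in\mathcal Q_2).\tag{9}$$

*Step 4: The gradient is accurate.* Fix $v\in\mathcal U$. Apply (5) to $A=J$ and to $A=I(+1)$ with $f(z)=\sigma(-y\langle\theta,z\rangle)\langle v,z\rangle$, where $y$ is the class label.

Each sum on the right of (5) has at most $300\varepsilon n$ terms. Moreover, $f^2\le\sigma(-y\langle\theta,z\rangle)\,q$ for $q=\langle v,\cdot\rangle^2\in\mathcal Q_2$. The Cauchy–Schwarz inequality with (7), (9) and (E1) gives

$$|\langle v,\nabla_\theta l(\alpha,\theta)-\nabla L(\theta)\rangle|\le C\sqrt{\varepsilon(\gamma+e_r)}.\tag{10}$$

*Step 5: The iteration contracts.* This step follows the analysis of hard thresholding with relaxed sparsity [19], [8]. Let $u=\theta-\nabla_\theta l(\alpha,\theta)/(2K^2)$. Let $S_1$ be the set of coordinates kept by $\mathrm{HT}_m(u)$, let $S_*$ be the support of $\theta^*$, and put $S=S_1\cup S_*\cup\operatorname{supp}\theta$. Then $|S|\le3m$.

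By (3), (b) and (E1), the $S\times S$ block of $\nabla^2L$ has its eigenvalues in $[\kappa/2,2K^2]$ along the segment from $\theta^*$ to $\theta$. Integrating along the segment and using (E3) and (10), we get

$$\|(u-\theta^*)_S\|\le(1-4\rho)e_r+C\sqrt{\varepsilon(\gamma+e_r)}+C\omega_1.$$

If $S_*\setminus S_1$ is nonempty, then $S_1\setminus S_*$ has at least $m-\tau-1$ elements. On these coordinates $u=u-\theta^*$, and $|u|$ is at least as large there as anywhere on $S_*\setminus S_1$. Consequently,

$$\|u_{S_*\setminus S_1}\|\le\sqrt{\tfrac{\tau+1}{m-\tau-1}}\,\|(u-\theta^*)_S\|\le\rho\,\|(u-\theta^*)_S\|.$$

Since $\mathrm{HT}_m(u)-\theta^*=(u-\theta^*)_{S_1\cup S_*}-u_{S_*\setminus S_1}$, we have $e_{r+1}\le(1+\rho)\|(u-\theta^*)_S\|$. Using $C\sqrt{\varepsilon e_r}\le\rho e_r+C^2\varepsilon/(4\rho)$, we conclude that

$$e_{r+1}\le(1-2\rho)e_r+C\big(\sqrt{\varepsilon\gamma}+\varepsilon+\omega_1\big).\tag{11}$$

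We have $\varepsilon\gamma\le\varepsilon\log(1/\varepsilon)+\varepsilon\nu$. By the hypotheses, the last term of (11) is therefore at most $2\rho K$. Hence $e_{r+1}\le K$, and (11) holds for all $r$ by induction. The last iterate has error at most $1/n+C(\sqrt{\varepsilon\gamma}+\varepsilon+\omega_1)$.

Finally, $\zeta\ge\varepsilon$ gives

$$\sqrt{\varepsilon\gamma}\le\sqrt t\,\varepsilon^{1-1/t}+C\big(\zeta+\varepsilon\log(1/\varepsilon)+\sqrt{\varepsilon\omega_2}\big),$$

and $\varepsilon\log(1/\varepsilon)\le t\varepsilon^{1-1/t}$. Applying $\mathrm{HT}_\tau$ at most doubles the error, because it returns a nearest $\tau$-sparse vector. This proves (6). ∎

## 3 COMPARISON WITH ALTERNATIVE METHODS

We now compare Algorithm 1 with three families of methods: arbitrary estimators, SQ algorithms, and low-degree tests.

### 3.1 Synthetic Distributions

For a density $F$ on $\mathbb R$ and a unit vector $v\in\mathbb R^p$, let $P_{F,v}$ be the law with density $F(\langle v,x\rangle)/\varphi(\langle v,x\rangle)$ relative to $N(0,I)$. It has marginal $F$ along $v$ and is standard normal in the orthogonal directions. Put $\eta=\varepsilon/2$.

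- Under $\mathcal H_0$, both classes are $N(0,I)$ and uncorrupted, so $\beta=0$.
- Under $\mathcal H_1$, the vector $v$ equals $\tau^{-1/2}$ on a uniformly random set of $\tau$ coordinates and is zero elsewhere. Given $v$, the clean laws are $P_{G_\pm,v}$, and the observed samples are i.i.d. from $P_{F_\pm,v}$, where $F_\pm=(1-\eta)G_\pm+\eta B_\pm$.

The densities $G_\pm$ and $B_\pm$ are specified below. The adversary realizes $\mathcal H_1$ by replacing each sample independently with probability $\eta$. For fixed $\varepsilon$, this respects its budget with probability tending to one as $n_+\to\infty$.

We will have

$$\varphi/2\le G_-\le3\varphi/2,\qquad G_+(u)\propto e^{\delta u}G_-(u),\qquad0<\delta\le1.\tag{12}$$

These conditions give $\beta=\delta v$, $|\beta_0|\le\frac12+\log2$, $G_+\le3\varphi(\cdot-\delta)$ and $\mathbb E_-zz^\top\succeq I/2$. Hence (a)–(c) hold with $K=10$.

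#### 3.1.1 Few Cases

Following [13], take $G_-=B_-=\varphi$, $G_+=\varphi(\cdot-1)$ and $B_+=\varphi(\cdot+(1-\eta)/\eta)$. Then $\delta=1$, $F_-=\varphi$, and $F_+$ has mean zero.

#### 3.1.2 Few Controls

Here we give both classes nearly the same widely spread outliers. A small change in their shape then conceals the tilt between the classes.

**Lemma 3.1.** *For every even $t\ge2$ there is $c_t>0$ with the following property. For $\varepsilon\le c_t$ and $\delta=c_t\varepsilon^{1-1/t}$, there are densities $G_\pm$ satisfying (12) and bounded, compactly supported densities $B_\pm$ such that both $F_+$ and $F_-$ share their first $t+1$ moments with $\varphi$.*

*Proof.* Write $\mu_j(F)=\int u^jF(u)\,du$. The monomials are linearly independent on $[-1,1]$. So there are polynomials $\psi_0,\dots,\psi_{t+1}$ on that interval, extended by zero, with $\mu_i(\psi_j)=\mathbf 1\{i=j\}$ for $0\le i,j\le t+1$. They are bounded by $C_t$.

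Let $a>0$ be a small constant depending on $t$, and assume $\eta\le a$. Put $W=(a/\eta)^{1/t}\ge1$, and let $B_-$ be uniform on $[-W,W]$. Its odd moments vanish, and $\eta\mu_j(B_-)\le a$ for even $j\le t$. Define

$$G_-=\varphi+\frac\eta{1-\eta}\sum_{j=1}^{t+1}\big(\mu_j(\varphi)-\mu_j(B_-)\big)\psi_j.$$

The correction has integral zero and is bounded by $C_ta$. Choose $a$ so that this bound is at most $\varphi(1)/2$. Then $G_-$ is a density between $\varphi/2$ and $3\varphi/2$, and $\mu_j(F_-)=\mu_j(\varphi)$ for $j\le t+1$.

Define $G_+$ by (12), and put $d_j=\mu_j(G_+)-\mu_j(G_-)$. The derivative of $\mu_j(G_+)$ in $\delta$ is the covariance of $u^j$ and $u$ under $G_+$. It is bounded by $C_t$ because $G_+\le3\varphi(\cdot-\delta)$. Thus $|d_j|\le C_t\delta$. Set

$$B_+(u)=B_-(u)-\frac{1-\eta}\eta\sum_{j=1}^{t+1}d_j\,W^{-j-1}\psi_j(u/W).$$

Then $B_+$ has integral one, and $\mu_j(F_+)=\mu_j(F_-)$ for $j\le t+1$. The correction is supported on $[-W,W]$ and is bounded by $C_t\delta/(\eta W^2)$, whereas $B_-=1/(2W)$ there. So $B_+\ge0$ whenever $\delta$ is a sufficiently small multiple of $\eta W=a^{1/t}\eta^{1-1/t}$. ∎

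In both constructions, $\chi_\pm^2:=\int F_\pm^2/\varphi-1$ is finite and does not depend on $\tau$ or $p$.

### 3.2 Measuring Hardness

Fix $\varepsilon$ and exponents $a_0\ge2$ and $0<a_+\le a_-$. Let $\tau\to\infty$ with

$$p=\lceil\tau^{a_0}\rceil,\qquad n_\pm=\lceil\tau^{a_\pm}\rceil.\tag{13}$$

An SQ algorithm adaptively chooses a class $y$ and a function $f:\mathbb R^p\to[-1,1]$. It receives the mean of $f$ under the observed law of that class, up to an adversarial error of at most $n_y^{-1/2}$.

We call an error level $\lambda$ **hard** if there are an alternative $\mathcal H_1$ as above with $\|\beta\|>2\lambda$ and a constant $c'>0$ such that, with $D=\lfloor\tau^{c'}\rfloor$, both of the following hold:

- Uniformly over polynomials $f$ of degree at most $D$ in the entire dataset, $|\mathbb E_{\mathcal H_1}f-\mathbb E_{\mathcal H_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathcal H_0}f}$.
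- Every SQ algorithm with at most $2^D$ queries distinguishes $\mathcal H_0$ from $\mathcal H_1$ with advantage $o(1)$.

An estimator with error at most $\lambda$ would distinguish the two hypotheses by thresholding $\|\widehat\beta\|$. Both notions are standard evidence of computational hardness [13], [20]. Neither is a lower bound against all polynomial-time algorithms.

### 3.3 Results of Comparison

#### 3.3.1 Results with Unlimited Computation

**Theorem 3.2.** *Assume (a)–(c) and $\varepsilon+\omega_1\le c$. For every $n_-\ge n_+$, the smallest error that an estimator can guarantee with probability $0.9$ is of order $\varepsilon+\omega_1$. This order is attained using the cases and $n_+$ randomly chosen controls.*

*Proof.* Draw $J$ as in Algorithm 1. Among parameters with norm at most $K$ and $\tau$-sparse slope, minimize

$$\Psi(\theta)=\sup_{v\in\mathcal U}\Big|\frac1n\sum_{i\in J\cup I(+1)}y_i\,\sigma(-y_i\langle\theta,z_i\rangle)\tanh\langle v,z_i\rangle\Big|.$$

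Let $\Psi^\circ$ be its counterpart under the clean population laws. The summands are bounded by one, so on (E4) the corruption changes $\Psi$ by at most $C\varepsilon$. Each summand is a product of two bounded Lipschitz functions of sparse linear forms. Facts (F1)–(F3) of the Appendix therefore give $\sup_\theta|\Psi-\Psi^\circ|\le C(\varepsilon+\omega_1)$ with probability $0.9$.

By (1), $\Psi^\circ(\theta^*)=0$. For $\theta\ne\theta^*$, take $v=(\theta^*-\theta)/\|\theta^*-\theta\|\in\mathcal U$ and $f=\tanh\langle v,z\rangle$ in (1). The integrand is nonnegative, and it is at least $c\|\theta-\theta^*\|$ on the event in (2). Hence $\Psi^\circ(\theta)\ge c\|\theta-\theta^*\|$, which proves the upper bound.

For the lower bound, take $P_-=N(0,I)$ and $P_+=N(\beta,I)$ with $\|\beta\|\le1$. The controls then carry no information about $\beta$. The classical lower bound for a sparse normal mean gives $c\,\omega_1$ [21, Ch. 15].

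Next compare $\beta=0$ with $\beta=(\varepsilon/10,0,\dots,0)$. The two laws of the cases are within total variation distance $\varepsilon/10$. By coupling and Markov's inequality, the adversary can turn one sample into the other with probability at least $0.9$. No estimator can then have error below $\varepsilon/20$ with probability $0.9$ in both situations. ∎

#### 3.3.2 Results with Limited Computation

**Theorem 3.3.** *In the regime (13), the following hold.*

*(i) If $a_+<2$, every error below $1/2$ is hard, whatever the value of $a_-$.*

*(ii) If $t\ge2$ is even, $a_-<t+2$ and $\varepsilon\le c_t$, every error below $\frac12c_t\varepsilon^{1-1/t}$ is hard, even when $n_+=n_-$.*

*Proof.* For (i), use Section 3.1.1 and put $s=2$. In this construction $\chi_-=0$. For (ii), use Lemma 3.1 and put $s=t+2$. In both cases $F_\pm$ shares its first $s-1$ moments with $\varphi$, and for small enough $c'$,

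$$\Lambda:=(n_+\chi_+^2+n_-\chi_-^2)(D/\tau)^s\longrightarrow0.$$

Expand $F_y/\varphi=\sum_j\hat F_{y,j}h_j$ in orthonormal Hermite polynomials. Then $\hat F_{y,0}=1$, $\hat F_{y,j}=0$ for $0<j<s$, and $\sum_{j\ge s}\hat F_{y,j}^2=\chi_y^2$. For unit vectors $v,v'$ and $x\sim N(0,I)$,

$$\mathbb E\,h_i(\langle v,x\rangle)h_j(\langle v',x\rangle)=\mathbf 1\{i=j\}\langle v,v'\rangle^j.\tag{14}$$

Let $v,v'$ be independent draws from the prior, and let $X=\tau\langle v,v'\rangle$ be the overlap of their supports. Since $p\ge\tau^2$,

$$\mathbb E\binom Xj\le\binom\tau j(\tau/p)^j\le\frac1{j!}.$$

It follows that $\Pr(X\ge D)\le1/D!$. It also follows that $\mathbb EX^j$ is at most the number of partitions of a $j$-element set, and hence at most $j^j$. So $\mathbb E\langle v,v'\rangle^j\le(D/\tau)^j$ for $j\le D$.

*Low-degree tests.* Let $\mathcal L^{\le D}$ be the projection, in $L^2(\mathcal H_0)$, of the likelihood ratio onto polynomials of degree at most $D$. By (14),

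$$\|\mathcal L^{\le D}\|^2=\sum_{(j_i):\,\sum_ij_i\le D}\ \prod_i\hat F_{y_i,j_i}^2\ \mathbb E\langle v,v'\rangle^{\sum_ij_i}\le\prod_i\big(1+\chi_{y_i}^2(D/\tau)^s\big)\le e^\Lambda.$$

By the Cauchy–Schwarz inequality, the first requirement of hardness holds with the factor $\sqrt{e^\Lambda-1}=o(1)$.

*Statistical queries.* Fix a query $f$ to class $y$, and let $\mathcal L_v$ be the density of $P_{F_y,v}$ relative to $N(0,I)$. Let $\mathcal S$ be the set of $v$ for which the mean of $f$ exceeds its null mean by more than $n_y^{-1/2}$, and put $\pi=\Pr(v\in\mathcal S)$. By the Cauchy–Schwarz inequality and (14),

$$\frac{\pi^2}{n_y}\le\big\|\mathbb E_v\mathbf 1_{\mathcal S}(v)(\mathcal L_v-1)\big\|^2\le\chi_y^2\,\mathbb E\big[\mathbf 1_{\mathcal S}(v)\mathbf 1_{\mathcal S}(v')\langle v,v'\rangle^s\big]\le\chi_y^2\Big(\pi^2(D/\tau)^s+\frac1{D!}\Big).$$

Once $\Lambda\le1/2$, this gives $\pi^2\le2n_y\chi_y^2/D!$. The same bound holds for $-f$.

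Now fix the algorithm's random seed, and answer each query by its null mean. This fixes the sequence of queries. All answers are also valid under $\mathcal H_1$, except with probability at most

$$2^{D+1}\max_y\sqrt{2n_y\chi_y^2/D!}=o(1)$$

over $v$. Hence the advantage is $o(1)$. ∎

#### 3.3.3 Results on Balancing before Training

In the regime (13), $\omega_1\to0$ when $a_+>1$, and $\omega_2\to0$ when $a_+>2$. The condition on $n_-$ in Theorem 2.2 holds for large $\tau$ when $a_->t$. The zero vector always has error at most $K$. Theorems 2.2, 3.2 and 3.3 therefore prove every entry of Table 1. They also quantify the cost of undersampling.

**Corollary 3.4.** *Assume (a)–(c). Fix an even $t\ge4$, let $\varepsilon$ be sufficiently small in terms of $t$ and $K$, and put $\lambda=3Ct\,\varepsilon^{1-1/t}$, with $C$ as in (6). In the regime (13):*

1. *With unlimited computation, error $\lambda$ is attainable whenever $a_+>1$, even after random undersampling to equal class sizes.*
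2. *Algorithm 1 attains error $\lambda$ in polynomial time if $a_+>2$ and $a_->t$. Error $\lambda$ is hard if $a_+<2$ or $a_-<t$.*
3. *After random undersampling to equal class sizes, error $\lambda$ is hard whenever $a_+<t$.*

*Proof.* Part 1 is Theorem 3.2, and the upper bound in Part 2 is Theorem 2.2. For small $\varepsilon$, the level $\lambda$ is below both $1/2$ and $\frac12c_{t-2}\varepsilon^{1-1/(t-2)}$. Theorem 3.3, with $t-2$ in place of $t$, then gives the hardness in Part 2. Random undersampling turns $\mathcal H_0$ and $\mathcal H_1$ into the same hypotheses with $a_-=a_+$, which proves Part 3. ∎

The effect persists without sparsity. For $\tau=p$, we have $\omega_1=\omega_2$, and (6) becomes $C(t\varepsilon^{1-1/t}+\sqrt{p/n_+})$. With polynomially many controls, error $\lambda$ thus needs only $O(p/\lambda^2)$ cases, which is optimal even with unlimited computation. After undersampling, Part 3 with $a_0=2$ shows that the same error is hard with $p^a$ cases for every $a<t/2$.

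## 4 DISCUSSION AND CONCLUSION

We studied logistic regression with outliers, irrelevant features and class imbalance present together. The minimax rate depends on the number of cases alone. Once that number exceeds the square of the sparsity by a polynomial factor, the error of our algorithm is set by the number of controls, and SQ algorithms and low-degree tests cannot improve on its order.

This gives a precise form to the view of [1] that balancing belongs inside training. Algorithm 1 fits its classifier on a balanced set that differs from a randomly undersampled one in only an $O(\varepsilon)$ fraction of the samples. The surplus controls are what make it possible to identify that fraction efficiently. Since line 1 of the algorithm does not use the cases, one control cohort can be processed once and reused for several diseases.

The results have limits. They assume a correctly specified model with bounded signal, and the constants may grow rapidly with $K$. The semidefinite programs are large, so the algorithm is not intended for practical use as it stands. The computational lower bounds concern two restricted models and fixed $\varepsilon$, and we do not resolve the boundary cases where $a_+=2$ or $a_-$ is an even integer. Our guarantee also does not cover the loss-ranking rule of [1]. A natural next step is to find an equally simple rule that exploits the surplus controls.

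## APPENDIX

### Solving Eq. (4)

*Remarks to Algorithm 1:* The objective of (4) is convex in $w$. Its value and a subgradient are obtained from a semidefinite program with $p^{O(t)}$ variables. The feasible set of that program is bounded and has nonempty interior among symmetric tensors, since a small multiple of the standard Gaussian moment tensor is strictly feasible.

The ellipsoid method therefore solves (4) to additive error $1/n$ in time polynomial in $p^t$ and the input size. This error adds $2/n$ to the conclusion of Lemma 2.1 and changes only the constants in Theorem 2.2. The algorithm makes one call of degree $t$ and $O(\log n)$ calls of degree two.

### Concentration of the Clean Samples

Let $z_1,\dots,z_N$ be i.i.d. from $P\in\{P_-,P_+\}$, where $N\ge n$. Write $P_Nf$ and $Pf$ for the empirical and true means. With independent random signs $\xi_i$, put

$$\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_i\xi_if(z_i)\Big|.$$

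We use three standard facts [21], [22].

- **(F1)** A centered $C$-sub-Gaussian vector $Z$ satisfies $\mathbb E\sup_{v\in\mathcal U}|\langle v,Z\rangle|\le C\sqrt{\tau\log(ep/\tau)}$. This follows by taking a $1/2$-net on each support. In particular, $\mathcal R(\{\langle\theta,\cdot\rangle:\theta\in\Theta\})\le C\omega_1$.
- **(F2)** Symmetrization gives $\mathbb E\sup_{\mathcal F}|(P_N-P)f|\le2\mathcal R(\mathcal F)$. For 1-Lipschitz $h$, contraction gives $\mathcal R(h\circ\mathcal F)\le2\mathcal R(\mathcal F)+|h(0)|/\sqrt N$.
- **(F3)** For classes with values in $[-1,1]$, we have $\mathcal R(\mathcal F\cdot\mathcal G)\le4(\mathcal R(\mathcal F)+\mathcal R(\mathcal G))$. This follows from contraction and the identity $fg=((f+g)^2-(f-g)^2)/4$.

**Proposition A.1.** *Suppose that $\varepsilon,\omega_2\le c$. Put $\zeta=\varepsilon+\omega_1$ and $\nu=C(\zeta\log(1/\zeta)+\omega_2)$. With probability at least $0.99$, the sample satisfies both inequalities of (E1), simultaneously for all $q$, $\theta$, $h$ and $S$.*

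*Proof.* Let $M=\frac1N\sum_i\xi_iz_iz_i^\top$. The matrix $V$ of a form in $\mathcal Q_2$ satisfies

$$|\langle V,M\rangle|\le\min\big\{3m\max_{j,j'}|M_{jj'}|,\ \|M\|_{\mathrm{op}}\big\}.$$

If $N\ge\log(ep)$, Bernstein's inequality for sub-exponential variables gives $\mathbb E\max|M_{jj'}|\le C\sqrt{\log(ep)/N}$. If $N\ge p$, the same inequality on a $1/4$-net of the sphere gives $\mathbb E\|M\|_{\mathrm{op}}\le C\sqrt{p/N}$. Since $\omega_2\le c$, the bound corresponding to the minimum in $\omega_2$ applies. Thus $\mathcal R(\mathcal Q_2)\le C\omega_2$.

By (Q2), we can choose $H=C\log(1/\zeta)$ so that $P(q-H)_+\le\zeta$ for all $q\in\mathcal Q_2$. Put $Y=\sup_qP_N(q-H)_+$. Fact (F2) gives $\mathbb EY\le\zeta+C\omega_2$. Now split

$$h(\langle\theta,z\rangle)\,q=H\cdot h(\langle\theta,z\rangle)\min\{q/H,1\}+h(\langle\theta,z\rangle)\,(q-H)_+.$$

Each of the four functions $h$ is 1-Lipschitz with values in $[0,1]$. By (F1)–(F3), the expected uniform deviation of the first term is at most $C(H\omega_1+\omega_2)$. The uniform deviation of the second term is at most $Y+\zeta$.

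For $|S|\le300\varepsilon N$, we also have

$$\frac1N\sum_Sq(z_i)\le300\varepsilon H+Y.$$

Each of these bounds has expectation at most $C(\zeta\log(1/\zeta)+\omega_2)$. Markov's inequality completes the proof. ∎

**Proposition A.2.** *Let $t\ge2$ be even and $N\ge\tau^t(t\log(ep))^{t+1}$. With probability at least $0.99$, we have $P_Nq\le(Ct)^{t/2}$ for all $q\in\mathcal Q_t$.*

*Proof.* We use [12, Theorem 1.6]. It states that if a centered random vector $Z$ satisfies the moment bounds in (b), then

$$(C_0K\sqrt t)^t\|v\|^t-\mathbb E\langle v,Z\rangle^t$$

is a sum of squares of polynomials in $v$, where $C_0$ is universal. We apply it to $Z=\xi z$ with an independent random sign $\xi$, which leaves the even moments unchanged. By homogeneity, the squared polynomials are forms of degree $t/2$.

The tensor $T$ of $q\in\mathcal Q_t$ defines a linear functional on forms of degree $t$ by $v_{j_1}\cdots v_{j_t}\mapsto T_{j_1\dots j_t}$. This functional is nonnegative on squares. It maps $\|v\|^t$ to $\operatorname{tr}T\le1$ and $\langle v,z\rangle^t$ to $q(z)$. Applying it to the sum of squares above gives $Pq\le(Ct)^{t/2}$.

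It remains to bound the sampling error. Put $j=t\log(ep)$. By Hölder's inequality and (b), every monomial $f$ of degree $t$ in $z$ has $\|f\|_{L_j}\le(K^2tj)^{t/2}$. Symmetrization and the inequalities of Khintchine and Minkowski give

$$\|(P_N-P)f\|_{L_j}\le2\sqrt{j/N}\,(K^2tj)^{t/2}.$$

There are at most $(p+1)^t\le e^j$ such monomials, so the expected maximum deviation is at most $e$ times this bound. Using the bound on the entries of $T$ and $m\le C\tau$, we obtain

$$\mathbb E\sup_{q\in\mathcal Q_t}|(P_N-P)q|\le2e\,(3mK^2t)^{t/2}\sqrt{j^{\,t+1}/N}\le(Ct)^{t/2}.$$

Markov's inequality completes the proof. ∎
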